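# A Sharp Lower Bound on Switching in Minimum-Time Portfolio Control with a Variance Target

Claude

*Autonomous unpublished manuscript*

**Abstract**: For linear stochastic systems with an affine mean target, Yang showed that nonsingular time-optimal controls switch finitely often. We determine what remains of this property when the target is a variance level. We consider the one-stock portfolio model with a nonnegative interest rate, a nonzero risk premium, positions in $[a,b]$, and a horizon longer than the minimum time. If $ab=0$, one switch suffices. If $ab\neq0$, a budget of $N$ expected switches, or the equivalent turnover, increases the minimum time by $(K+o(1))N^{-2}$. We identify $K>0$ through the local time of the wealth on a free boundary. We also show that a time-optimal control in the Brownian filtration exists exactly when $ab\ge0$.

**MSC2020**: 93E20; 49J30; 60J55; 35R35

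## 1 Introduction

A minimum-time problem under a mean constraint asks how soon the expectation of a target process can be driven to zero. Such problems were introduced in [2] and applied to portfolio selection in [3]. In [1], Yang allows higher moments to determine the terminal time, and names a variance constraint on wealth as an application.

The structural result of [1] concerns affine targets. Suppose the system is linear, the controls lie in a box, and the target is reached transversally before the horizon. Then each nonsingular component of a time-optimal control is bang-bang with finitely many switches [1, Theorem 5.3]. We ask whether this survives the step from the mean to the variance, and how much time a limit on switching costs if it does not.

Lower bounds on the number of switches in deterministic time-optimal control are given in [4]. In stochastic models, a small switching cost produces an inaction band whose width is of the order of the cube root of the cost; see Dixit [5] and de Lataillade et al. [6]. This law predicts our exponent. Our cubic test function follows these works and the corrector method of Soner and Touzi [7]. In [5, 6], however, the signal that triggers a switch is exogenous. Here each switch changes the drift and volatility of the signal itself, and the threshold is a free boundary of unknown regularity.

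Switching between two drift–volatility pairs across an explicit threshold is studied in [8, 9]. Miao and Bai [10] *minimize* a second moment under interval constraints and obtain a continuous feedback from the monotonicity of $V_x/V_{xx}$. We use the same ratio for maximization, where the feedback jumps. For a fixed threshold, strong solvability of the resulting equation was settled by Nakao [11] and Barlow [12]. Related Tanaka equations appear in [13], and in control problems in [14, 15].

Under the assumptions in the abstract, our results are as follows.

(i) Finite expected switching is compatible with optimality exactly when one position limit is zero.

(ii) Otherwise the time lost under a budget $N$ is asymptotic to $K/N^2$. The lower bound covers all adapted controls, and bang-bang controls match it. To our knowledge, no such bound was known for mean-constrained minimum-time problems.

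(iii) A time-optimal control fails to exist exactly when both long and short positions are allowed.

Example 5.1 also shows that the existence theorem for affine targets and convex costs [1, Theorem 4.2] is false as stated.

Section 2 states the theorems. Section 3 studies the switching curve, Section 4 proves the switching law, and Section 5 treats existence. Section 6 gives an explicit case, and Section 7 concludes.

## 2 Formulation

Let $W$ be a one-dimensional Brownian motion. A control takes values in $U=[a,b]$ and is progressively measurable for the augmented filtration of $W$. As in [1, Section 6], wealth satisfies
$$
dX^u=[rX^u+(\mu-r)u]\,dt+\sigma u\,dW,\qquad X^u(0)=x_0 .
$$
We take $Y^u=\alpha-(X^u-\mathbb E X^u)^2$, a target of the form considered in [1, Example 2.10(ii)]. Then
$$
\tau^u=\inf\{t:\operatorname{Var}X^u(t)\ge\alpha\}\wedge T,\qquad \tau^*=\inf_u\tau^u .
$$

**Assumption 2.1.** $r\ge0$, $\sigma>0$, $\mu\ne r$, $a<b$, $\alpha>0$ and $\tau^*<T$.

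The last condition holds if $\sigma^2\max(a^2,b^2)T>\alpha$.

The *turnover* of $u$ on an interval is the expected total variation of a right-continuous version of $u/(b-a)$. It is infinite if no version has bounded variation. For an $\{a,b\}$-valued control it is the expected number of switches. Define
$$
\tau_N=\inf\{\tau^u:\ u\text{ has turnover at most }N\text{ on }[0,\tau^u]\}.
$$

Put $\theta=(\mu-r)/\sigma$. Changing the signs of $(u,W,\theta)$, or of $u$ alone, preserves the variance. We therefore assume throughout that
$$
\theta>0,\qquad |a|\le b .
$$
Write $S=\tau^*>0$ and $k(t)=\sigma e^{r(S-t)}$. For $t\le S$, including negative $t$, consider the auxiliary problem
$$
V(t,x)=\sup_u\mathbb E[Z(S)^2],\qquad dZ=ku\,(\theta\,ds+dW),\quad Z(t)=x .
$$
After a time shift, $Z(S)$ differs from $X^u(S-t)$ by a constant. Let $x_*$ minimize $V(0,\cdot)$.

For $a\ne0$, set $\chi(y)=b\mathbf 1_{y>0}+a\mathbf 1_{y\le0}$ and
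$$
w=\theta V_x+\tfrac12(a+b)kV_{xx},\qquad u_*=\chi(w),\qquad M=\frac{(b-a)u_*^2}{ka^2b^2}\,w .
$$
We will show that $M(t,\cdot)$ has a single zero $\gamma(t)$, with $\kappa(t):=M_x(t,\gamma(t))>0$, and that
$$
d\bar Z=k\,\chi(\bar Z-\gamma)(\theta\,dt+dW),\qquad \bar Z(0)=x_* \tag{2.1}
$$
has a weak solution, unique in law. Let $L$ be the semimartingale local time of $\bar Z-\gamma$ at zero, normalized as in [16, Chapter VI], and put
$$
A=\mathbb E\int_0^S\kappa(t)^{1/3}\,dL(t).
$$

**Theorem 2.2.** *Let Assumption 2.1 hold.*

*(i) If $ab=0$, there is a time-optimal $\{a,b\}$-valued control with at most one switch.*

*(ii) If $ab\ne0$, then*
$$
\lim_{N\to\infty}N^2(\tau_N-\tau^*)=K:=\frac{A^3}{12\,k(0)^2b^2\,V_{xx}(0,x_*)}\in(0,\infty).
$$
*The limit is the same if only $\{a,b\}$-valued controls are allowed.*

In case (ii), no control of finite turnover is optimal. Coming within $\varepsilon$ of the minimum time requires turnover at least $(1-o(1))\sqrt{K/\varepsilon}$.

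**Theorem 2.3.** *Under Assumption 2.1, a time-optimal control exists if and only if $ab\ge0$.*

## 3 The switching curve

Constants below are uniform for $-T\le t<S$. The function $V(t,x)-x^2$ is a supremum of affine functions of $x$ with slopes $O(S-t)$. Hence
$$
V_{xx}\ge2,\qquad |V_x-2x|\le C(S-t). \tag{3.1}
$$
For a control $u$ and a starting point $(t,x)$, put
$$
\mathcal E_{t,x}(u)=V(t,x)-\mathbb E[Z(S)^2]\ge0,\qquad e=\mathbb EZ(S),\qquad \lambda=\frac{u-a}{b-a}.
$$
Then
$$
\operatorname{Var}Z(S)=V(t,x)-\mathcal E_{t,x}(u)-e^2, \tag{3.2}
$$
$$
\mathcal E_{t,x+y}(u)=\mathcal E_{t,x}(u)+V(t,x+y)-V(t,x)-y^2-2ye. \tag{3.3}
$$
Let $\mathcal L_u=k\theta u\,\partial_x+\frac12k^2u^2\partial_{xx}$ and $v(s)=\sup_u\operatorname{Var}X^u(s)$.

**Lemma 3.1.**

*(i) If $a=0$, then $V(t,\cdot)$ is $C^1$, and $V(t,x)$ is attained by $u=b\mathbf 1_{[t,\nu)}$ for a stopping time $\nu$.*

*(ii) If $a\neq0$, then $V$ is $C^{1,2}$ for $t<S$ and solves $V_t+\max_{u\in\{a,b\}}\mathcal L_uV=0$. Moreover, $\mathcal E_{t,x}(u)=\mathbb E\int_t^S\ell\,ds$, where*
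$$
\ell=k^2\big[b^2\lambda M^-+a^2(1-\lambda)M^+\big]+\tfrac12k^2(b-a)^2V_{xx}\,\lambda(1-\lambda) \tag{3.4}
$$
*is evaluated along $Z$.*

*(iii) We have $v(S-t)=\min_xV(t,x)$ and $v(S)=\alpha$. A control is time-optimal if and only if $\mathcal E_{0,x_*}(u)=0$. If $a\ne0$, then $v'(S)=\frac12k(0)^2b^2V_{xx}(0,x_*)>0$.*

**Proof.** (i) Let $\hat V$ be the supremum over the controls $b\mathbf 1_{[t,\nu)}$. This is a nondegenerate optimal stopping problem. By the standard theory [17], an optimal $\nu$ exists, $\hat V\in W^{1,2}_{p,\rm loc}$ for all finite $p$, $\hat V_x$ is continuous, and $\hat V_t+\mathcal L_b\hat V\le0$ a.e.

A stopping rule with gain $I=Z(S)-x$ when started at $t+h$ has gain $e^{rh}I$ when started at $t$. The function $c\mapsto\mathbb E(x+cI)^2$ is convex, and is at most $\hat V(t,x)$ at $c=0$ and at $c=e^{rh}\ge1$. Thus $\hat V(t+h,x)\le\hat V(t,x)$.

It follows that $\hat V_t+\mathcal L_u\hat V\le0$ for $u=0$ and $u=b$. Since $\hat V_{xx}\ge0$, this holds for all $u\in[0,b]$. Mollify in $x$, which commutes with $\mathcal L_u$, and then in $t$. Itô's formula gives $V\le\hat V$, so $V=\hat V$.

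(ii) The value function for $\{a,b\}$-valued controls solves a uniformly parabolic Bellman equation, so it is classical by the Evans–Krylov theorem [18, Chapter 6]. It satisfies (3.1), so its Hamiltonian is convex in $u$. By Itô's formula it dominates the payoff of every $U$-valued control, and hence equals $V$. Formula (3.4) is $-(V_t+\mathcal L_uV)$, by the identities
$$
\mathcal L_bV-\mathcal L_aV=k(b-a)w,\qquad u^2=\lambda b^2+(1-\lambda)a^2-(b-a)^2\lambda(1-\lambda). \tag{3.5}
$$

(iii) At the minimizer $x$ of $V(t,\cdot)$, (3.3) gives $2ye\le\mathcal E_{t,x}(u)+o(|y|)$. Thus $e\to0$ as $\mathcal E_{t,x}(u)\to0$, and $e=0$ if $\mathcal E_{t,x}(u)=0$. Now (3.2) gives the formula for $v$.

Continuity of $v$ and $S<T$ imply $v(S)=\alpha$. Time-optimality means $\operatorname{Var}X^u(S)=\alpha$, which is equivalent to $\mathcal E_{0,x_*}(u)=0$. Finally, $v'(S)=-V_t(0,x_*)$ by the envelope theorem, and $V_x(0,x_*)=0$. ∎

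Parts (i) and (iii) prove Theorem 2.2(i). From now on $a\neq0$.

We use two standard facts in one space dimension [19, Chapters VI and XI], [20]. Let $c_0,c_1,c_2$ be bounded and measurable on an open rectangle, with $c_2$ bounded below by a positive constant.

**(F1)** If $\phi_t+c_2\phi_{xx}+c_1\phi_x=c_0$, then on interior rectangles the $W^{1,2}_2$ norm of $\phi$ and a Hölder norm of $\phi_x$ are at most $C(\|\phi\|_\infty+\|c_0\|_\infty)$.

**(F2)** If $\phi\ge0$ and $\phi_t+(c_2\phi_x+c_1\phi)_x\le0$ weakly, then $\iint_{Q_2}\phi\le C\inf_{Q_1}\phi$ for interior rectangles with $Q_1$ strictly earlier than $Q_2$.

The constants depend only on the rectangles and the coefficient bounds.

**Lemma 3.2.** *The derivative $M_x$ is continuous for $t<S$, and there is a function $\gamma$ with the following properties.*

*(i) $M(t,x)$ has the sign of $x-\gamma(t)$, and $\kappa(t)=M_x(t,\gamma(t))>0$.*

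*(ii) $\gamma\in H^1(-T,S')$ for every $S'<S$, and $\gamma'\in L^1(-T,S)$.*

*(iii) For some $c,C_0>0$, we have $|M(t,x)|\le C_0|x-\gamma(t)|$ whenever $|x-\gamma(t)|\le c$.*

**Proof.** *Step 1: differentiating the equation.* Difference quotients of $V$ in $t$ or $x$ solve equations covered by (F1), with locally uniform bounds. So $V_t$ and $V_x$ belong to $W^{1,2}_{2,\rm loc}$ and have continuous $x$-derivatives.

Put $H=-V_t/k$. Since $(a+b)u_*-ab=u_*^2$,
$$
u_*^2w=(a+b)H-ab\theta V_x. \tag{3.6}
$$
Thus $M_x$ is continuous.

The Bellman equation expresses $V_{xx}$ as a locally Lipschitz function of $(t,V_x,V_t)$. Hence, for $u\in\{a,b\}$, the function $V_t+\mathcal L_uV$ is in $H^1_{\rm loc}$, and its gradient vanishes a.e. on its zero set. Using $k'=-rk$, we obtain
$$
(\partial_t+\mathcal L_{u_*})V_x=0,\qquad(\partial_t+\mathcal L_{u_*})H=-\tfrac r2ku_*^2V_{xx}\quad\text{a.e.} \tag{3.7}
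$$

*Step 2: a terminal estimate.* Let $H_0(x)=\max_{u\in\{a,b\}}(2\theta ux+\sigma u^2)$. Itô's formula gives
$$
V(S-h,x)=x^2+h\sigma H_0(x)+O\big((1+|x|)h^{3/2}\big).
$$
Dynamic programming and a time shift give
$$
V(t-h,x)=\sup_u\mathbb E\,V(S-h,x+e^{rh}I),\qquad I=\int_t^Sku\,(\theta\,ds+dW).
$$
Here $\|I\|_2\le C\sqrt{S-t}$ and $H_0$ is Lipschitz. Subtract $V(t,x)$, divide by $h$, and let $h\downarrow0$. For bounded $x$,
$$
H(t,x)=H_0(x)+O(\sqrt{S-t}). \tag{3.8}
$$

If $a=-b$, then $V$ is even, $\gamma=0$ and $M=2\theta V_x/(kb)$. Also $\frac12kb^2V_{xx}\le H$, so (3.1) and (3.8) prove the lemma. Assume henceforth that $a+b>0$.

*Step 3: a single crossing.* We use Sturm's argument on level sets. Fix $h>0$, $\beta\in(0,1)$ and $t_0<S$, and let
$$
D(t,x)=V(t,x+h)-\beta V(t,x)
$$
on $[t_0,S]\times\mathbb R$. Both terms solve the Bellman equation, so $D$ solves a linear parabolic equation with no zero-order term. By the maximum principle, every bounded component of $\{D<c\}$ or $\{D>c\}$ meets $t=S$.

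The set $\{D<c\}$ is bounded, because $D=(1-\beta)x^2+O(1+|x|)$. Its section at $S$ is an interval. It is therefore connected.

Suppose $x_1<x_2<x_3$ and $D(t_0,x_1),D(t_0,x_3)<c<D(t_0,x_2)$. An arc in $\{D<c\}$ joining the outer points separates $(t_0,x_2)$ from $t=S$ and from infinity. This produces a bounded component of $\{D>c\}$ that misses $t=S$, which is impossible. Hence $D_x(t_0,\cdot)$ never passes from positive to negative values.

Let $\mathcal O=\{t<S,\ V_x<0\}$. For $(t,x+h)\in\mathcal O$, the ratio $V_x(t,x+h)/V_x(t,x)$ lies in $(0,1)$. Since $\beta$ was arbitrary, this ratio is nonincreasing in $x$. Letting $h\downarrow0$ shows that
$$
\zeta=kV_{xx}/|V_x|
$$
is nondecreasing in $x$ on $\mathcal O$. By (3.1), it runs from $0$ to $\infty$. Outside $\mathcal O$ we have $w>0$.

On $\mathcal O$, define
$$
\Pi=H/|V_x|=\max_{u\in\{a,b\}}\big(\tfrac12u^2\zeta-\theta u\big),\qquad p_0=-\frac{ab\theta}{a+b}.
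$$
The function $\Pi$ is strictly increasing in $\zeta$, and (3.6) reads
$$
u_*^2w=(a+b)|V_x|(\Pi-p_0). \tag{3.9}
$$
In particular, $\zeta$ and $u_*$ are functions of $\Pi$ alone. By (3.7),
$$
\Pi_t+\tfrac12k^2u_*^2\Pi_{xx}+k(\theta u_*-u_*^2\zeta)\Pi_x=-\tfrac r2u_*^2\zeta. \tag{3.10}
$$

Because $r\ge0$ and $a^2\le b^2$, the right side is nonincreasing in $x$. Differentiating in distributions shows that the continuous function $\Pi_x\ge0$ is a supersolution as in (F2). If it vanished at a point, (F2) and continuity would make $\Pi$ constant on that time section of $\mathcal O$. This contradicts $\zeta\to\infty$. So $\Pi_x>0$, and $\Pi(t,\gamma(t))=p_0$ defines a continuous curve satisfying (i).

*Step 4: Sobolev regularity.* Near the curve, let $\xi(t,\cdot)$ be the inverse of $\Pi(t,\cdot)$. Locally, $\xi_p$ is bounded between positive constants and $\xi_t,\xi_{pp}\in L^2$. Equation (3.10) becomes
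$$
\frac2{u_*^2}\,\xi_t=k^2\Big(\frac1{\xi_p}\Big)_p+2k\Big(\frac\theta{u_*}-\zeta\Big)+r\zeta\,\xi_p .
$$
Now $u_*$ and $\zeta$ depend only on $p$, so the discontinuity no longer moves. The quotient $q=[\xi(t+h,p)-\xi(t,p)]/h$ satisfies
$$
2u_*^{-2}q_t=(-B_1q_p+B_2)_p+B_3+r\zeta q_p,
$$
where the $B_i$ are bounded and $B_1\ge c>0$, uniformly in small $h$.

Test with $\omega^2q$, where $\omega$ is a smooth cutoff in $(t,p)$. Integration by parts and Young's inequality give
$$
\iint\omega^2q_p^2\le C\iint_{\operatorname{supp}\omega}(1+q^2)\le C',
$$
the last bound because $\xi_t\in L^2_{\rm loc}$. The trace inequality at $p=p_0$ now bounds the difference quotients of $\gamma=\xi(\cdot,p_0)$ in $L^2_{\rm loc}$. Thus $\gamma\in H^1_{\rm loc}$.

*Step 5: behaviour near $S$.* Let $J\subset(-\infty,0)$ be a compact neighbourhood of $\bar x=-\sigma(a+b)/(2\theta)$. By (3.1) and (3.8),
$$
\Pi(t,x)=\frac{H_0(x)}{2|x|}+O(\sqrt{S-t})\quad\text{on }J. \tag{3.11}
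$$
The leading term is increasing and bi-Lipschitz, and equals $p_0$ at $\bar x$. For small $s>0$, set
$$
\hat\Pi(t,x)=s^{-1/2}\big[\Pi(S+st,\bar x+\sqrt s\,x)-p_0\big],\qquad -4<t<0,\quad|x|<3R .
$$
For a large fixed $R$, (3.11) shows that $\hat\Pi$ is bounded uniformly in $s$ and that $\pm\hat\Pi(t,\pm R)\ge1$.

The rescaled equation (3.10) has uniformly bounded coefficients. On $[-3,-\frac12]\times[-2R,2R]$, (F1) bounds $\|\hat\Pi_x\|_\infty$ and $\|\hat\Pi_t\|_2$. Since $\int_{-R}^R\hat\Pi_x\,dx\ge2$ at all times, (F2) gives $\hat\Pi_x\ge c$ there.

Step 4 therefore applies with constants independent of $s$. Scaling back gives
$$
\int_{S-2s}^{S-s}|\gamma'|^2\,dt\le C,\qquad\text{hence}\qquad\int_{S-2s}^{S-s}|\gamma'|\,dt\le C\sqrt s .
$$
Summing over dyadic $s$ proves (ii).

At $t=S-s$ we have $|\gamma-\bar x|\le R\sqrt s$. The bound $|\Pi-p_0|\le C|x-\gamma|$ follows from the gradient estimate when $|x-\bar x|\le2R\sqrt s$, and from (3.11) elsewhere in $J$. With (3.9), this proves (iii) near $S$. Away from $S$, continuity of $M_x$ suffices. ∎

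## 4 The switching law

In (2.1), the process $n=\bar Z-\gamma$ satisfies
$$
dn=k\chi(n)\,d\tilde W,\qquad d\tilde W=dW+\Big(\theta-\frac{\gamma'}{k\chi(n)}\Big)dt. \tag{4.1}
$$
By Lemma 3.2(ii), Girsanov's theorem applies on each $[0,S']$ with $S'<S$. It turns $n$ into a deterministic time change of oscillating Brownian motion. So (2.1) has a weak solution, unique in law, and $A>0$. Tanaka's formula, $\gamma'\in L^1$ and $\kappa\le C_0$ give $A<\infty$.

In this section $N\to\infty$ along any sequence, and $(t_N,x_N)\to(0,x_*)$ with $t_N\le0$. For a control $u_N$ started at $(t_N,x_N)$, write $Z_N$ for the state, $n_N=Z_N-\gamma$, $L_N$ for the local time of $n_N$ at zero, and $\mathcal E_N=\mathcal E_{t_N,x_N}(u_N)$.

**Lemma 4.1.** *Suppose $\mathcal E_N\to0$. For $\rho\in C^1[-T,S]$, $0<S'\le S$ and $\eta_N\to0$,*
$$
\mathbb E\int_{t_N}^S(1+|\gamma'|)\mathbf 1_{|n_N|\le\eta_N}\,dt\to0,\qquad
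\mathbb E\int_{t_N}^{S'}\rho\,dL_N\to\mathbb E\int_0^{S'}\rho\,dL .
$$

**Proof.** On $[0,S]$, the processes $Z_N$ are tight jointly with their drifts and quadratic variations. By (3.4), $\mathbb E\int\lambda_N(1-\lambda_N)\,dt\to0$. By (3.5), every limit $Z$ is a semimartingale with $d\langle Z\rangle\ge\sigma^2a^2dt$. The occupation formula shows that $Z-\gamma$ spends no time at zero. The portmanteau theorem and dominated convergence give the first assertion.

The function $|M|$ is bounded below on compact sets that avoid the curve and $t=S$. Hence (3.4) also gives
$$
\mathbb E\int|u_N-\chi(n_N)|\,dt\to0 .
$$
Every limit therefore solves the martingale problem for (2.1), so $Z_N$ converges in law to $\bar Z$. By Tanaka's formula,
$$
\mathbb E\int_{t_N}^{S'}\rho\,dL_N=\mathbb E\big[\rho|n_N|\big]_{t_N}^{S'}-\mathbb E\int_{t_N}^{S'}\big[\rho'|n_N|+\rho\operatorname{sgn}(n_N)(k\theta u_N-\gamma')\big]dt .
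$$
Second moments are bounded and the limit spends no time on the curve, so each term converges. ∎

The next identity gives both the lower and the upper bound. Let $g(y)=y-y^3/3$ on $[0,1]$ and $g(y)=2/3$ for $y\ge1$.

**Lemma 4.2.** *Let $u$ be right-continuous with a.s. finite variation. Let $\rho\in C^1[-T,S]$ be positive, and put $n=Z-\gamma$ and $z=\rho n/\varepsilon$, where $0<\varepsilon\le1$. On any deterministic time interval on which $Z$ is defined,*
$$
\begin{aligned}
\frac{\varepsilon^2}2\,\mathbb E\int\rho\,dL^0(n)
={}&\mathbb E\int\rho^3k^2u^2\big[\lambda n^-+(1-\lambda)n^+\big]\mathbf 1_{|z|<1}\,dt\\
&+\varepsilon^3\,\mathbb E\int\big[g(z^+)-g(z^-)\big]d\lambda+\mathcal R,
\end{aligned} \tag{4.2}
$$
*where $|\mathcal R|\le C_\rho\,\varepsilon^3+C_\rho\,\varepsilon^2\,\mathbb E\int(1+|\gamma'|)\mathbf 1_{|z|\le1}\,dt$.*

**Proof.** The function $y\mapsto g(y^\pm)$ has second derivative $\delta_0-2y^\pm\mathbf 1_{|y|<1}$. Apply the Itô–Tanaka formula and the product rule to
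$$
F=\lambda g(z^-)+(1-\lambda)g(z^+)\in[0,\tfrac23].
$$
This gives
$$
dF=\vartheta\,dz+\tfrac12dL^0(z)-\big[\lambda z^-+(1-\lambda)z^+\big]\mathbf 1_{|z|<1}\,d\langle z\rangle-\big[g(z^+)-g(z^-)\big]d\lambda,
$$
with $|\vartheta|\le\mathbf 1_{|z|\le1}$. We have $dL^0(z)=\varepsilon^{-1}\rho\,dL^0(n)$. On $\{|z|\le1\}$, the drift of $z$ is at most $C_\rho(1+|\gamma'|)/\varepsilon$ in absolute value. The $d\lambda$ integral is integrable because all other terms are. Multiply by $\varepsilon^3$ and take expectations. ∎

**Lemma 4.3.** *If $u_N$ has turnover at most $N$ on $[t_N,S]$, then*
$$
\liminf N^2\mathcal E_N\ge A^3/24 .
$$
*There are $\{a,b\}$-valued controls with turnover at most $N$ for which $N^2\mathcal E_N\to A^3/24$.*

**Proof.** *Lower bound.* We may assume $\mathcal E_N\to0$. Fix $S'<S$ and a positive $C^1$ function $\rho$ with $\rho^3<\kappa$ on $[-T,S']$. Take $\varepsilon=A/(2N)$.

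For large $N$, continuity of $M_x$ gives $\rho^3|n|\le|M|$ when $t\le S'$ and $|z|<1$. Also
$$
\lambda u^2\le\lambda b^2,\qquad(1-\lambda)u^2\le(1-\lambda)a^2+C\lambda(1-\lambda).
$$
The first integrand on the right of (4.2) is thus at most the first term of (3.4) plus $C\varepsilon\lambda(1-\lambda)$. For large $N$ it is at most $\ell$. Lemmas 4.1 and 4.2 give
$$
\frac{\varepsilon^2}2\,\mathbb E\int_0^{S'}\rho\,dL\le\mathcal E_N+\frac23\varepsilon^3N+o(\varepsilon^2).
$$
Multiply by $N^2$ and let $N\to\infty$. Then let $\rho\uparrow\kappa^{1/3}$ and $S'\uparrow S$. We obtain
$$
\liminf N^2\mathcal E_N\ge\frac{A^3}8-\frac{A^3}{12}=\frac{A^3}{24}.
$$

*Upper bound.* Fix $\eta\in(0,1)$ and take $\varepsilon=(1+\eta)A/(2N)$. Choose $S'<S$ and $\rho\in C^1[-T,S]$ with
$$
\rho^3>\kappa\ \text{ on }[-T,S'],\qquad\rho^3\ge C_0\ \text{ on }[S',S].
$$
Since $\kappa$ is bounded and continuous, $A_\rho=\mathbb E\int_0^S\rho\,dL$ can be made arbitrarily close to $A$. By Lemma 3.2, $|M|\le\rho^3|n|$ on $\{|z|\le1\}$ for small $\varepsilon$.

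Start with the position $\chi(n(t_N))$. Switch from $a$ to $b$ when $z$ reaches $1$, and from $b$ to $a$ when it reaches $-1$. This defines an adapted control. The switching times cannot accumulate, because $\gamma$ is continuous and the state has bounded coefficients, so $z$ has a limit at any accumulation time.

For this control, $\ell$ vanishes unless $|z|<1$, and is bounded by the first integrand on the right of (4.2). Each switch contributes exactly $2/3$ to the $d\lambda$ integral. If $m_N$ denotes the turnover, then
$$
\mathcal E_N+\tfrac23\varepsilon^3m_N\le\tfrac12\varepsilon^2\,\mathbb E\int\rho\,dL_N+|\mathcal R| .
$$
The right side is $O(\varepsilon^2)$ by Tanaka's formula. So Lemma 4.1 applies, and
$$
\varepsilon^{-2}\mathcal E_N+\tfrac23\varepsilon m_N\le\tfrac12A_\rho+o(1). \tag{4.3}
$$

Let $\nu$ be a limit point of $\varepsilon m_N$. Apply the lower bound with budgets $\nu'/\varepsilon$ and let $\nu'\downarrow\nu$. This shows that $\nu>0$ and
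$$
\frac{A^3}{24\nu^2}+\frac23\nu\le\frac{A_\rho}2 .
$$
The left side has its unique minimum $A/2$ at $\nu=A/2$. If $A_\rho$ is close enough to $A$, then $|\nu-A/2|\le\eta A/4$. Consequently $m_N\le N$ for large $N$, and (4.3) gives
$$
\limsup\varepsilon^{-2}\mathcal E_N\le\tfrac12A_\rho-\tfrac13(1-\eta)A .
$$
Let $A_\rho\to A$ and $\eta\to0$, and take a diagonal sequence. The right side tends to $A/6$, which proves the claim. ∎

**Proof of Theorem 2.2(ii).** By Lemma 3.1, $K=A^3/(24v'(S))$ and
$$
v(S+h)=\alpha+hv'(S)+o(h).
$$
Given $h_N\to0$ with $h_N\ge0$, set $t_N=-h_N$ and let $x_N$ minimize $V(t_N,\cdot)$. Then $x_N\to x_*$.

For the upper bound, take $h_N=(1+\eta)K/N^2$ with $\eta>0$, and use the bang-bang controls of Lemma 4.3. We must control $e_N=\mathbb EZ_N(S)$. These numbers are bounded, and $V_{xx}$ is locally bounded. For a large fixed $C$ and $y_N=e_N/C$, (3.3) gives
$$
0\le\mathcal E_{t_N,x_N+y_N}(u_N)\le\mathcal E_N-e_N^2/C .
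$$
First, this shows that $y_N\to0$. The lower bound of Lemma 4.3 then applies at the starting points $(t_N,x_N+y_N)$, and forces $e_N^2=o(N^{-2})$. By (3.2), the variance at time $S+h_N$ is
$$
\alpha+\big(\eta A^3/24+o(1)\big)N^{-2}>\alpha .
$$
Thus $\limsup N^2(\tau_N-S)\le K$, using only bang-bang controls.

Conversely, let $u_N$ have turnover at most $N$ up to $\tau^{u_N}=S+h_N$, where $h_N\to0$. For large $N$ the variance at this time is $\alpha$. By (3.2) and Lemma 4.3,
$$
v(S+h_N)-\alpha\ge\mathcal E_N\ge\big(A^3/24-o(1)\big)N^{-2}.
$$
Hence $\liminf N^2h_N\ge K$. ∎

## 5 Existence of optimal controls

**Proof of Theorem 2.3.** Theorem 2.2(i) covers $a=0$. Let $a\ne0$. By (3.4), a control with $\mathcal E_{0,x_*}(u)=0$ is $\{a,b\}$-valued, so its state spends no time on the curve. Thus $u$ is time-optimal exactly when $u=\chi(Z-\gamma)$ a.e. It remains to decide whether (2.1) has a solution adapted to $W$.

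*The case $a>0$.* We follow Le Gall [21]. Take two solutions with the same noise, let $n_1,n_2$ be their distances from the curve with sign, and put $\Delta=n_1-n_2$. Under an equivalent measure, $W(t)+\theta t$ is a Brownian motion. Then $\Delta$ is a martingale with
$$
d\langle\Delta\rangle=k^2(b-a)\,|\chi(n_1)-\chi(n_2)|\,dt .
$$
Each process $n_\beta=n_2+\beta\Delta$, $0\le\beta\le1$, has volatility at least $\sigma a$. Its expected local times are bounded uniformly in $\beta$ and the level, since $\gamma'\in L^1$.

Choose smooth nondecreasing functions $\chi_j\to\chi$ pointwise, with values in $[a,b]$. The occupation formula gives
$$
\mathbb E\int_0^S\mathbf 1_{\Delta>0}\frac{\chi_j(n_1)-\chi_j(n_2)}{\Delta}\,dt\le\int_0^1\mathbb E\int_0^S\chi_j'(n_\beta)\,dt\,d\beta\le C .
$$
By Fatou's lemma, $\int\mathbf 1_{\Delta>0}\Delta^{-1}d\langle\Delta\rangle<\infty$, so $L^0(\Delta)=0$. Hence $\mathbb E|\Delta(t)|=0$. Pathwise uniqueness and the Yamada–Watanabe theorem give an adapted solution.

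*The case $a<0$.* As for Tanaka's equation [12, 13], we show that the noise does not determine the sign of an excursion. Suppose an adapted solution exists. Fix $0<S'<S$ and use the equivalent measure under which $\tilde W$ in (4.1) is a Brownian motion.

The process $B=\int k(\theta\,dt+dW)$ generates the filtration of $W$. After the deterministic time change $\int k^2dt$, keeping the same notation,
$$
dn=\chi(n)\,dB-d\gamma,\qquad\gamma\in H^1,
$$
and $n/|\chi(n)|$ is a skew Brownian motion with parameter in $(0,1)$ [22].

Work on the event, of positive probability, that $n$ has a zero before $S'$. Let $G$ be the last one and $\mathcal G=\sigma(G,n(\cdot\wedge G))$. The law of $G$ has a density. Given $\mathcal G$, the process
$$
m(s)=n(G+s)/\chi(n(G+s)),\qquad0\le s\le S'-G,
$$
is a Brownian meander. It is conditionally independent of the sign of $n(S')$, and both signs have positive conditional probability [16, Chapter XII], [22].

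Tanaka's formula shows that $B(\cdot\wedge G)$ is $\mathcal G$-measurable. With $f(s)=\gamma(G+s)-\gamma(G)$,
$$
B(G+s)-B(G)=m(s)+f(s)/\chi(n(S')).
$$
The sign of $n(S')$ is a function of $B$. So the conditional laws of $m+f/a$ and $m+f/b$ must be mutually singular.

Almost surely $\gamma$ is differentiable at $G$. Thus $\phi=f/b-f/a$ lies in $H^1$ and satisfies $|\phi(s)|\le Cs$. The meander law is equivalent to that of a three-dimensional Bessel process $R$ from zero [23]. For a contradiction, it suffices to show that $R$ and $R+\phi$ do not have singular laws.

While $R+\phi>0$, its drift is $1/(R+\phi)+\psi$, where
$$
\psi=\phi'+\frac{\phi}{R(R+\phi)} .
$$
Almost surely $R(s)\ge s^{2/3}$ for small $s$, so $\psi^2$ is integrable near zero. Let $\nu_j$ be the first $s>0$ at which $R(s)\le2Cs$ or $\int_0^s\psi^2\ge j$. Time inversion and transience show that $R(s)>2Cs$ throughout $(0,S'-G]$ with positive probability. Hence $\nu_j>S'-G$ with positive probability for large $j$.

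Follow $R+\phi$ until $\nu_j$, and continue as a Bessel process. By Girsanov's theorem, the resulting law is equivalent to that of $R$. So the law of $R+\phi$ has a nonzero absolutely continuous part, a contradiction. ∎

For costs other than time, existence can fail even for an affine target.

**Example 5.1.** Take $r=0$, $\mu=\sigma=1$, $x_0=0$, $U=[0,1]$, $T=2$ and $Y^u=1-X^u$. Let $\tau^u$ be the first zero of $\mathbb EY^u$, capped at $T$, and set
$$
J(u)=-\mathbb E\int_0^{\tau^u}X^u(t)\,dt .
$$
The system and target are affine, $U$ is compact, and the cost is linear. The hypotheses of [1, Theorem 4.2] hold.

On $[0,\tau^u]$ we have $\mathbb EX^u(t)\le\min(t,1)$, so $J\ge-3/2$. The controls $\mathbf 1_{[0,1-\varepsilon)}$ approach this bound. Equality would require both $\tau^u=2$ and $\mathbb EX^u(1)=1$, which are incompatible. No optimal control exists. The step that fails in [1] is the continuity of $u\mapsto\tau^u$.

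## 6 Application

Return to the variance target, with $r=0$, $\sigma=1$, $\mu=\theta>0$ and $U=[-1,1]$. Here $\gamma=0$ and $x_*=0$. Tanaka's formula gives $|\bar Z(t)|=W(t)+\theta t+L(t)$, so
$$
L(t)=\max_{s\le t}\big(-W(s)-\theta s\big).
$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Then $\Lambda(t)=\mathbb EL(t)$ satisfies
$$
\Lambda'(t)=t^{-1/2}\varphi(\theta\sqrt t)-\theta\,\Phi(-\theta\sqrt t).
$$
The feedback is the same for every horizon, so $v(t)=\mathbb E\bar Z(t)^2$. By Itô's formula,
$$
v'(t)=1+2\theta^2t+2\theta\Lambda(t).
$$
The minimum time $S$ solves $v(S)=\alpha$, and $\kappa(t)=2\theta V_{xx}(t,0)=4\theta v'(S-t)$. Therefore
$$
K=\frac{\theta}{6v'(S)}\left(\int_0^Sv'(S-t)^{1/3}\Lambda'(t)\,dt\right)^3 .
$$
In particular, $K\sim\frac\theta6(2\alpha/\pi)^{3/2}$ as $\theta\downarrow0$.

Deterministic controls, which suffice for affine targets in the time-optimal problem, cannot reach the variance level before time $\alpha$. In contrast, $v(t)\ge\theta^2t^2$ gives $\tau^*\le\sqrt\alpha/\theta$. The ratio of these times is unbounded as $\alpha$ grows.

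## 7 Conclusion

Under Assumption 2.1, the finite-switching property of [1] extends to a variance target, with a finite expected number of switches, precisely when one position limit is zero. For every other interval the cost of a budget $N$ is $(K+o(1))N^{-2}$, and the unrestricted minimum is attained only if the interval excludes zero.

The lower bound also applies to a budget imposed on every path, but we do not claim that its constant is sharp there. Negative interest rates and several stocks are not covered, since Lemmas 3.1 and 3.2 use $r\ge0$ and the two-point structure of the extreme controls.
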